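# A short proof of a corrected expansion for the expected posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clarke and Sun (1999) stated bounds, accurate to relative order $1/n$, for the expected posterior density at the true parameter. Their theorem is false as printed: the coefficient of $1/n$ is incorrect, and under their hypotheses no finite coefficient need exist. This note gives a short proof of bounds of the same form, with the correct coefficient, for every positive power of the posterior density. One smoothness condition is added, which is automatic in natural exponential families, and the continuity and characteristic function conditions on the observations are dropped. The error term in the upper bound vanishes under a moment condition on the second derivatives of the log likelihood. For the expected posterior this condition is already among the hypotheses in dimensions up to four, and it cannot be omitted in higher dimensions.

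*Key words and phrases:* Expected posterior, asymptotic expansion, Laplace's method, statistical curvature.

## 1. Introduction and summary

Let $X^n=(X_1,\dots,X_n)$ be independent random vectors with density $p(\cdot\mid\theta_0)$, where $\theta_0$ is interior to a parameter set in $\mathbb R^d$. Let $w$ be a prior density and $I$ the Fisher information at $\theta_0$. The object of study is the normalized posterior density

$$R_n=(2\pi/n)^{d/2}\,|I|^{-1/2}\,w(\theta_0\mid X^n).$$

Theorem 2.1 of Clarke and Sun (1999), cited below as CS, asserts that $n\{2^{d/2}ER_n-1\}$ is asymptotically at least

$$L_1=\frac{\nabla w^tI^{-1}\nabla w}{2w^2}-\frac{3\operatorname{tr}(\nabla^2w\,I^{-1})}{4w}-2^{d/2}E\Big[\Big\{p_2(Z)+\frac{\nabla w^tI^{-1/2}Z}{w}\,p_1(Z)\Big\}e^{-|Z|^2/2}\Big].$$

Here $w$ and its derivatives are evaluated at $\theta_0$, $Z$ is standard normal, and $p_1,p_2$ are Edgeworth polynomials. Their upper bound is $L_1$ plus a multiple of the limit of $J_n/n^{d/2-1}$, where $J_n$ is the contribution of an exceptional event to $Ew(\theta_0\mid X^n)$. The $1/n$ term is of interest because it determines reference priors under the chi-squared distance (Clarke and Sun (1997)).

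**The printed statement cannot be proved.** Section 4.2 refutes it by direct calculation in a reparametrized normal location model. It also shows that the limit can be $-\infty$, so any correction with a finite coefficient needs a further hypothesis. The difficulty is that CS replace the observed information by $(1\pm\varepsilon)I$. This changes the leading term by an amount of order $\varepsilon$, and in general $\varepsilon$ cannot be taken to be $o(1/n)$.

Theorem 2.1 below is the corrected statement. It has the same form and accuracy, holds in every dimension, and adds only the smoothness condition (C4). The proof projects the log likelihood on the score, writes the density ratio as a Gaussian average of $e^{\Delta}$ with $\Delta$ small, and applies Taylor's formula in one real variable. This removes the two-sided Laplace bounds of CS, their ten auxiliary functions, the local limit theorem, and the separate proof for the expected square. Beyond calculus and integration theory, it uses only the central limit theorem and Hoeffding's inequality.

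Several ingredients are borrowed. Expansion about the true parameter, off events of probability $o(1/n)$, follows Clarke and Barron (1990). The treatment of distant parameter values goes back to Schwartz (1965). The projection is the local exponential family approximation underlying Efron (1975). Hipp (1977) and Götze and Hipp (1978) showed that smooth functions of sums have expansions under moment conditions alone; the case needed here is proved directly. Proposition 2.1(a) adapts the orthant argument in Proposition 2.2 of CS.

The closest later work is that of Ghosh, Mergel and Liu (2011) and Liu et al. (2014), extended by Giummolè et al. (2017). They find chi-squared reference priors by expanding the posterior about an estimator and applying the shrinkage argument; Ghosh (2011) gives a heuristic account. Third derivatives of the log likelihood already appear in their answers, so that dependence is not new here. Clarke and Yuan (2006) treat other expected functionals of the posterior, assuming posterior and Edgeworth expansions and retaining a remainder from an exceptional set.

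Section 2 states the bounds and controls the error term. Section 3 treats the expected square. Section 4 evaluates the coefficient and gives the counterexamples. The two main proofs are in Appendix A.

## 2. Corrected bounds for the expected posterior

### 2.1 Notation

Probabilities and expectations are taken under $\theta_0$, and $E[\xi;A]=E[\xi1_A]$. A bar denotes a sample average, $\varphi$ is the standard normal density on $\mathbb R^d$, and $C$ is a constant that may change from line to line. Statements involving $n$ are meant for large $n$. Put $\lambda_\theta(x)=\log\{p(x\mid\theta)/p(x\mid\theta_0)\}$.

**(C1)** Almost surely, $\lambda_\theta$ is twice continuously differentiable on a fixed closed ball about $\theta_0$, and the supremum $M$ of $\|\nabla^2\lambda_\theta\|$ over that ball satisfies $EM^2<\infty$. The matrix $I=-E\nabla^2\lambda_{\theta_0}$ is positive definite. The standardized score $S=I^{-1/2}\nabla\lambda_{\theta_0}$ has mean zero, identity covariance and finite fourth moments.

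**(C2)** If $P_{\theta_k}$ converges weakly to $P_{\theta_0}$, then $\theta_k\to\theta_0$.

**(C3)** The probability density $w$ is twice differentiable near $\theta_0$, and $w(\theta_0)>0$.

These are hypotheses of CS, read as their proof uses them. They use the information identities tacitly, and they state the fourth moment condition for the observations but apply it to the score. The counterexamples in Section 4 satisfy both readings.

Define a local coordinate by
$$\tau(\theta)=E[S\lambda_\theta].$$
By (C1) and dominated convergence this map is $C^2$, with derivative $I^{1/2}$ at $\theta_0$. It therefore has a $C^2$ inverse $\theta(\tau)$ near $\tau=0$. In this coordinate the prior density and the relative entropy are
$$f(\tau)=w(\theta(\tau))\,|\det\theta'(\tau)|,\qquad D(\tau)=-E\lambda_{\theta(\tau)}=\tfrac12|\tau|^2+o(|\tau|^2).$$
Define the residual $u_\tau$ by the first equation below. The other two follow from the definitions of $D$ and $\tau$:
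$$\lambda_{\theta(\tau)}=\tau\cdot S-D(\tau)+u_\tau,\qquad Eu_\tau=0,\qquad E[Su_\tau]=0.\tag{2.1}$$
The chain rule gives $u_0=0$, $\nabla u_0=0$ and, near zero, $\|\nabla^2u_\tau\|\le M_1:=C(1+|S|+M)$. Thus, for $h/\sqrt n$ in that neighborhood,
$$|nu_{h/\sqrt n}|\le M_1|h|^2,\qquad nu_{h/\sqrt n}\to K(h):=\tfrac12h^t(\nabla^2u_0)h\quad\text{a.s. and in }L^2.\tag{2.2}$$
In particular $K(h)$ has mean zero and is uncorrelated with $S$.

The added condition concerns two nonrandom functions.

**(C4)** There are homogeneous polynomials $g_j,D_j$ of degree $j$ such that
$$\log\frac{f(\tau)}{f(0)}=g_1(\tau)+g_2(\tau)+o(|\tau|^2),\qquad D(\tau)=\tfrac12|\tau|^2+D_3(\tau)+D_4(\tau)+o(|\tau|^4).$$

Given (C1) and (C3), it suffices that $\lambda_\theta$ be $C^4$ near $\theta_0$, with third derivatives dominated in $L^2$ and fourth derivatives dominated in $L^1$. Indeed, $\theta(\tau)$ is then $C^3$, so $f$ is twice differentiable. Also $-E\lambda_\theta$ is $C^4$ with zero gradient at $\theta_0$, so substituting the cubic expansion of $\theta(\tau)$ gives the expansion of $D$. This covers natural exponential families, where $\tau$ is affine and $u_\tau=0$.

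One elementary fact is used repeatedly. If $\xi$ has finite variance, then $n|\bar\xi-E\xi|^2$ is uniformly integrable, because it converges in distribution and has the same mean as its limit. Hence, whenever $P(A_n)\to0$ and $\epsilon>0$,
$$E[|\bar\xi-E\xi|^2;A_n]=o(1/n),\qquad P(|\bar\xi-E\xi|>\epsilon)=o(1/n).\tag{2.3}$$

### 2.2 The density ratio

The ratio of the mixture density to the true density enters through Bayes' formula:
$$R_n^{-1}=\Big(\frac n{2\pi}\Big)^{d/2}\frac1{f(0)}\int e^{n\bar\lambda_\theta}\,w(\theta)\,d\theta.\tag{2.4}$$
Fix a small $\delta>0$. For $|h|\le\delta\sqrt n$ put
$$a_n(h)=\log\frac{f(h/\sqrt n)}{f(0)}-nD(h/\sqrt n)+\frac{|h|^2}2,\qquad U_n(h)=\sum_{i=1}^nu_{h/\sqrt n}(X_i),$$
and set both equal to zero for other $h$. Write
$$\Delta_n=a_n+U_n,\qquad Z_n=\sqrt n\,\bar S,\qquad\langle\psi\rangle=\int\psi(h)\varphi(h-Z_n)\,dh.$$
Finally, let $N(\alpha)=\{\theta:|I^{1/2}(\theta-\theta_0)|\le\alpha\}$, and let $T_n$ be the supremum of $\|\nabla^2\bar\lambda_\theta\|$ over $N(n^{-1/2})$.

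**Proposition 2.1.** *Assume (C1)–(C3).*

*(a) Almost surely, $R_n\le C(1+T_n)^{d/2}$.*

*(b) Given $\eta>0$, for every sufficiently small $\delta$ there are events $G_n$ with $P(G_n^c)=o(1/n)$ on which*
$$|\Delta_n(h)|\le\eta(1+|h|^2)\ \text{ for all }h,\qquad\big|R_n^{-1}-e^{|Z_n|^2/2}\langle e^{\Delta_n}\rangle\big|\le n^{-2}.\tag{2.5}$$

The proof is in Appendix A.

### 2.3 Bounds on powers of the posterior

The coefficient of $1/n$ is a Gaussian expectation of a polynomial. Let
$$c_3(y)=\tfrac16E(y\cdot S)^3,\qquad c_4(y)=\tfrac1{24}\{E(y\cdot S)^4-3(y\cdot y)^2\},$$
and define the Edgeworth polynomials of the score by
$$\pi_1\varphi=c_3(-\nabla)\varphi,\qquad\pi_2\varphi=(c_4+\tfrac12c_3^2)(-\nabla)\varphi.$$
Put $q_1=g_1-D_3$, $q_2=g_2-D_4$, and
$$\beta(h,z)=\tfrac12E\big[K(h)\{(z\cdot S)^2-|S|^2\}\big],\qquad\Gamma(h,h')=q_1(h)q_1(h')+E[K(h)K(h')].$$
For $r>0$ let $Y$ be centered normal with covariance $(1+r)^{-1}$ times the identity. Given $Y$, let $H,H'$ be independent normal vectors with mean $Y$ and identity covariance. Set
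$$\Lambda_r=E\Big[\pi_2(Y)-r\{\pi_1(Y)q_1(H)+q_2(H)+\beta(H,Y)\}-\frac r2\Gamma(H,H)+\frac{r(r+1)}2\Gamma(H,H')\Big].\tag{2.6}$$

**Theorem 2.1.** *Assume (C1)–(C4), and let $r,b>0$. Then*
$$\liminf_{n\to\infty}n\{(1+r)^{d/2}ER_n^r-1\}\ge\Lambda_r,\tag{2.7a}$$
$$\limsup_{n\to\infty}n\{(1+r)^{d/2}ER_n^r-1\}\le\Lambda_r+(1+r)^{d/2}\limsup_{n\to\infty}nE[R_n^r;T_n>b].\tag{2.7b}$$

The proof is in Appendix A.

**Remark.** The case $r=1$ is the corrected CS theorem. Outside their exceptional event, the observed information lies between $(1-\varepsilon)I$ and $(1+\varepsilon)I$ on $N(\alpha)$. If $\varepsilon\le1$ and $\alpha\ge n^{-1/2}$, that event therefore contains $\{T_n>2\|I\|\}$. So with $b=2\|I\|$ the error term in (2.7b) is at most $(4\pi)^{d/2}|I|^{-1/2}\limsup J_n/n^{d/2-1}$.

CS control their error term only in exponential families. The next result shows that a moment condition suffices. When $rd\le4$ it is already part of (C1).

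**Proposition 2.2.** *Assume (C1)–(C3) and $EM^{rd/2}<\infty$, where $r>0$. Then $E[R_n^r;A_n]=o(1/n)$ whenever $P(A_n)=o(1/n)$. If (C4) also holds, then*
$$E\,w(\theta_0\mid X^n)^r=\Big(\frac n{2\pi}\Big)^{rd/2}\frac{|I|^{r/2}}{(1+r)^{d/2}}\Big\{1+\frac{\Lambda_r}n+o\Big(\frac1n\Big)\Big\}.\tag{2.8}$$

**Proof.** Let $s=\max(2,rd/2)$. Since $T_n\le\bar M$, Proposition 2.1(a) gives
$$E[R_n^r;A_n]\le CP(A_n)+CE[|\bar M-EM|^s;A_n].$$
If $s=2$, the last term is $o(1/n)$ by (2.3). If $s>2$, use the inequality $E|\bar\xi|^s\le C_sn^{-s/2}E|\xi|^s$ for centered i.i.d. variables (Marcinkiewicz and Zygmund (1937)). For (2.8), take $b=EM+1$ in Theorem 2.1 and note that $P(T_n>b)=o(1/n)$ by (2.3). $\square$

## 3. Corrected bounds for the expected square of the posterior

Under (C1)–(C4), taking $r=2$ in Theorem 2.1 gives the corrected form of Theorem 3.1 of CS. Combining the cases $r=1,2$ of (2.8) also gives the variance.

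**Corollary 3.1.** *If (C1)–(C4) hold and $EM^d<\infty$, then*
$$\operatorname{Var}w(\theta_0\mid X^n)=\Big(\frac n{2\pi}\Big)^d|I|\Big\{3^{-d/2}-2^{-d}+\frac{3^{-d/2}\Lambda_2-2^{1-d}\Lambda_1}n+o\Big(\frac1n\Big)\Big\}.$$

## 4. Implications and counterexamples

### 4.1 The coefficient in one dimension

Let $d=r=1$, and let $\kappa_3,\kappa_4$ be the cumulants of $S$. Write $g_1=g'\tau$, $g_2=g''\tau^2/2$, $D_j=\nu_j\tau^j/j!$, $K(h)=u''h^2/2$ and $\mu=g'-3\nu_3/4$. Since $EY^2=EYH=EHH'=1/2$ and $EH^2=3/2$, the normal moments in (2.6) give
$$\Lambda_1=-\frac{3g''}4-\frac{\mu^2}4+\frac{\kappa_3\mu}8+\frac{\kappa_4+9\nu_4}{32}-\frac{5\kappa_3^2-4\kappa_3\nu_3+50\nu_3^2}{192}+\frac{E[u''S^2]}{16}-\frac{5E[(u'')^2]}{32}.$$
Here $E[(u'')^2]$ is the square of Efron's statistical curvature. In a natural exponential family $u''=0$ and $\nu_j=\kappa_j$, so
$$\Lambda_1=-\tfrac34g''-\tfrac14(g')^2+\tfrac12\kappa_3g'+\tfrac5{16}\kappa_4-\tfrac12\kappa_3^2.\tag{4.1}$$

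As a check, take Bernoulli trials with success probability $1/2$ and a uniform prior on that probability. Then $g'=\kappa_3=0$ and $g''=\kappa_4=-2$, so $\Lambda_1=7/8$. This agrees with the exact expected posterior,
$$(n+1)\binom{2n}n4^{-n}=\sqrt{n/\pi}\,\{1+7/(8n)+O(n^{-2})\}.$$

For $p(x\mid\theta)=\theta e^{-\theta x}$ and a prior that is constant near $\theta_0$, we have $\kappa_3=-2$ and $\kappa_4=6$, so $\Lambda_1=-1/8$. The CS coefficient is $\pm E\pi_2(Y)=\pm1/12$, according to the sign convention for $p_2$. Their lower bound thus fails even in a natural exponential family.

### 4.2 Direct counterexamples to the printed theorem

Let $f$ be a positive $C^1$ density on $\mathbb R$ with distribution function $F$. Consider
$$X\sim\text{Normal}(F^{-1}(\theta),1),\qquad0<\theta<1,\qquad w\equiv1,\qquad\theta_0=F(0).$$
Since $F^{-1}$ is $C^2$, we have $M\le C(1+|X|)$, and all the hypotheses of CS hold. The prior is constant and $S=X$ is standard normal, so $p_1=p_2=0$ and $L_1=0$ for every $f$. The local coordinate is $\tau=F^{-1}(\theta)$. Moreover, $R_n$ is $\sqrt{2\pi/n}$ times the posterior density at zero of a normal mean with prior $f$.

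If $f=\varphi$, conjugacy gives $R_n=(1+1/n)^{1/2}\exp\{-nZ_n^2/(2n+2)\}$. Hence
$$\sqrt2\,ER_n=\frac{1+1/n}{\sqrt{1+1/(2n)}}=1+\frac3{4n}+O(n^{-2}).$$
When the exceptional event has probability $o(1/n)$, as it does in the proof in CS, their $J_n$ term vanishes by Proposition 2.2. Their upper bound would then read $3/4\le0$.

Next let $f\propto(1+|\tau|^\gamma)\varphi(\tau)$ with $\gamma>1$. This divides the preceding $R_n$ by $1+E_Z|m+Z/\sqrt{n+1}|^\gamma$, where $m=n\bar X/(n+1)$. That expression is even and convex in $m$, so it is smallest at $m=0$. Therefore
$$\sqrt2\,ER_n\le\frac{1+3/(4n)+O(n^{-2})}{1+(n+1)^{-\gamma/2}E|Z|^\gamma}.$$
For $\gamma=2$ the model is analytic and $\limsup n\{\sqrt2ER_n-1\}\le-1/4$, contradicting the lower bound $L_1=0$.

For $\gamma=3/2$ we get $n\{\sqrt2ER_n-1\}\to-\infty$, and in the same way $n\{\sqrt3ER_n^2-1\}\to-\infty$. So no finite coefficient makes Theorem 2.1 or Theorem 3.1 of CS true under their hypotheses, and (C4) cannot simply be deleted.

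### 4.3 An infinite expected posterior

Let $d\ge5$, and let $V$ have density proportional to $v^{-1-d/2}$ on $[1,\infty)$. Then $EV^2<\infty$ and $EV^{d/2}=\infty$. Observe $X=(\log V,\ \theta+V^{-1/2}Z)$, where $Z$ is standard normal in $\mathbb R^d$ and independent of $V$. Take $w=\varphi$ and $\theta_0=0$.

Here $M=V$, $S=(V/EV)^{1/2}Z$, $\tau=(EV)^{1/2}\theta$ and $D=|\tau|^2/2$, and (C1)–(C4) hold. Both $X$ and $S$ have fourth moments and bounded densities, hence square integrable characteristic functions. Yet, with $\Sigma=\sum V_i$, conjugacy gives
$$E[w(0\mid X^n)\mid V_1,\dots,V_n]=\Big(\frac{\Sigma+1}{2\pi}\Big)^{d/2}\Big(1+\frac\Sigma{\Sigma+1}\Big)^{-d/2}\ge\Big(\frac{V_1}{4\pi}\Big)^{d/2}.$$
The expected posterior is infinite for every $n$. Thus for $r=1$ and $d\ge5$, neither the error term in (2.7b) nor the moment condition in Proposition 2.2 can be omitted.

## Appendix A: Proofs for Section 2

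**Proof of Proposition 2.1.** (a) Let $s=\{n(1+T_n)\}^{-1/2}$. Restrict the integral in (2.4) to the part of $N(s)$ where $(\theta-\theta_0)\cdot\nabla\bar\lambda_{\theta_0}\ge0$. This is at least half of $N(s)$, so its volume is at least $s^d/C$. On it $w\ge w(\theta_0)/2$, and Taylor's formula gives
$$n\bar\lambda_\theta\ge-\tfrac12nT_n|\theta-\theta_0|^2\ge-C.$$
Hence $R_n^{-1}\ge n^{d/2}s^d/C$, which is (a).

(b) Let $\omega=\sup_{|\tau|\le\delta}\|\nabla^2u_\tau-\nabla^2u_0\|\le2M_1$. For small $\delta$, dominated convergence gives $E\omega<\eta/2$, and on $|\tau|\le\delta$ we have
$$|\log\{f(\tau)/f(0)\}|\le\eta,\qquad|D(\tau)-\tfrac12|\tau|^2|\le\tfrac12\eta|\tau|^2.$$
By (2.3), with probability $1-o(1/n)$,
$$\bar\omega\le\eta/2,\qquad\|\overline{\nabla^2u_0}\|\le\eta/2,\qquad|\bar S|\le\delta/4.\tag{A.1}$$
Then $|U_n(h)|\le\eta|h|^2/2$ by Taylor's formula, and the first inequality in (2.5) follows.

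Let $\mathcal V=\{\theta(\tau):|\tau|\le\delta\}$, and let $\rho_n$ be the contribution of $\mathcal V^c$ to (2.4). Substituting $\theta=\theta(h/\sqrt n)$ on $\mathcal V$ and using (2.1),
$$R_n^{-1}-e^{|Z_n|^2/2}\langle e^{\Delta_n}\rangle=\rho_n-\int_{|h|>\delta\sqrt n}e^{h\cdot Z_n}\varphi(h)\,dh.$$
Under (A.1), $h\cdot Z_n\le|h|^2/4$ in the last integral, which is therefore at most $n^{-2}$. We may take $G_n$ to be the event that (A.1) holds and $\rho_n\le n^{-2}$, once we show that $P(\rho_n>n^{-2})=o(1/n)$.

The weak topology is metrizable, so by (C2) some weak neighborhood of $P_{\theta_0}$ contains no $P_\theta$ with $\theta\notin\mathcal V$. Thus there are finitely many functions $\psi_j$ with $|\psi_j|\le1$, and an $\epsilon>0$, such that
$$\max_j|E_\theta\psi_j-E\psi_j|\ge2\epsilon\qquad(\theta\notin\mathcal V).$$
Let $F_n=\{\max_j|\bar\psi_j-E\psi_j|<\epsilon\}$. Hoeffding's (1963) inequality, $P_\theta(|\bar\psi_j-E_\theta\psi_j|\ge\epsilon)\le2e^{-n\epsilon^2/2}$, shows that $P(F_n^c)$ and $\sup_{\theta\notin\mathcal V}P_\theta(F_n)$ are exponentially small. By Markov's inequality and Fubini's theorem,
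$$P(\rho_n>n^{-2})\le P(F_n^c)+n^2E[\rho_n;F_n]\le P(F_n^c)+Cn^{2+d/2}\sup_{\theta\notin\mathcal V}P_\theta(F_n)=o(1/n).\qquad\square$$

**Proof of Theorem 2.1.** Put $k(z,h)=e^{-r|z|^2/2}\varphi(h-z)$. The form $r|z|^2+|h-z|^2$ is positive definite, so $k(z,h)\le e^{-2c(|z|^2+|h|^2)}$ for some $c>0$. Apply Proposition 2.1(b) with $\eta=c/(r+1)$. By part (a),
$$0\le ER_n^r-E[R_n^r;G_n]\le CP(G_n^c)+E[R_n^r;T_n>b].$$
It therefore suffices to prove
$$(1+r)^{d/2}E[R_n^r;G_n]=1+\Lambda_r/n+o(1/n).\tag{A.2}$$

Write $o_*(1)$ for a nonrandom function of $h$ or $(h,t)$ that tends to zero pointwise and is bounded by a polynomial not depending on $n$. Its integral against a Gaussian weight tends to zero. Condition (C4) gives
$$a_n(h)=n^{-1/2}q_1(h)+n^{-1}\{q_2(h)+o_*(1)\}.\tag{A.3}$$
(Where $a_n$ was set to zero, the polynomial bound follows from $\sqrt n<|h|/\delta$.) The summands of $U_n$ are centered and independent, so (2.2) and (A.3) give
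$$\sqrt n\,\Delta_n(h)-q_1(h)-\sqrt n\,\overline{K(h)}\to0\ \text{ in }L^2,\qquad nE\Delta_n(h)^2\le C(1+|h|)^8.\tag{A.4}$$
In particular, for each $h$, $n\Delta_n(h)^2$ is uniformly integrable and $\Delta_n(h)\to0$ in probability. Since $|\Delta_n(h)|\le\eta(1+|h|^2)$ on $G_n$, it follows that
$$nE[|\Delta_n(h)|^3;G_n]=o_*(1),\qquad nE[\Delta_n(h)^2;G_n^c]=o_*(1).\tag{A.5}$$

*Step 1: Taylor's formula.* Let $\Psi(s)=\langle e^{s\Delta_n}\rangle^{-r}$ for $0\le s\le1$. On $G_n$, restriction to the half-space $h\cdot Z_n\ge0$ gives
$$e^{|Z_n|^2/2}\langle e^{\Delta_n}\rangle=\int e^{h\cdot Z_n+\Delta_n(h)}\varphi(h)\,dh\ge\tfrac12\int e^{-\eta(1+|h|^2)}\varphi(h)\,dh.$$
The function $x^{-r}$ is Lipschitz away from zero, so (2.5) yields $R_n^r=e^{-r|Z_n|^2/2}\Psi(1)+O(n^{-2})$, uniformly on $G_n$. Replacing $\Psi(1)$ by $\Psi(0)+\Psi'(0)+\Psi''(0)/2$ produces
$$W_n=e^{-r|Z_n|^2/2}\Big\{1-r\langle\Delta_n\rangle-\frac r2\langle\Delta_n^2\rangle+\frac{r(r+1)}2\langle\Delta_n\rangle^2\Big\}.\tag{A.6}$$

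To bound the remainder, put $m_j=\langle\Delta_n^je^{s\Delta_n}\rangle/\langle e^{s\Delta_n}\rangle$. Then
$$\Psi'''=\Psi\{-rm_3+3r(r+1)m_1m_2-r(r+1)(r+2)m_1^3\},$$
so Hölder's inequality gives $|\Psi'''|\le C\langle|\Delta_n|^3e^{s\Delta_n}\rangle\langle e^{s\Delta_n}\rangle^{-r-1}$. On $G_n$, Jensen's inequality gives $\langle e^{s\Delta_n}\rangle\ge e^{-\eta(1+d+|Z_n|^2)}$. Hence, on $G_n$,
$$e^{-r|Z_n|^2/2}|\Psi'''(s)|\le C\int|\Delta_n(h)|^3k(Z_n,h)e^{\eta|h|^2+(r+1)\eta|Z_n|^2}dh\le C\int|\Delta_n(h)|^3e^{-c|h|^2}dh.$$
Also $|W_n|\le C+C\int\Delta_n(h)^2e^{-c|h|^2}dh$ on the whole sample space. By (A.5), both $E[|R_n^r-W_n|;G_n]$ and $E[|W_n|;G_n^c]$ are $o(1/n)$. Thus
$$E[R_n^r;G_n]=EW_n+o(1/n).\tag{A.7}$$

*Step 2: the quadratic terms.* The vector $(Z_n,\sqrt n\,\overline{K(h)},\sqrt n\,\overline{K(h')})$ is asymptotically normal. In the limit its first component is independent of the others, because $K$ is uncorrelated with $S$. So (A.4) and uniform integrability give, for bounded continuous $\psi$,
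$$nE[\psi(Z_n)\Delta_n(h)\Delta_n(h')]\to\Gamma(h,h')\int\psi(z)\varphi(z)\,dz.$$
First take $h'=h$ and $\psi(z)=k(z,h)$, and integrate over $h$. Then take $\psi(z)=k(z,h)\varphi(h'-z)$, and integrate over $(h,h')$. Each kernel has Gaussian decay in the variables of integration, uniformly in $z$, so the bound in (A.4) justifies dominated convergence. Since $(1+r)^{d/2}\varphi(z)k(z,h)\varphi(h'-z)$ is the density of $(Y,H,H')$,
$$\begin{aligned}n(1+r)^{d/2}E[e^{-r|Z_n|^2/2}\langle\Delta_n^2\rangle]&\to E\Gamma(H,H),\\ n(1+r)^{d/2}E[e^{-r|Z_n|^2/2}\langle\Delta_n\rangle^2]&\to E\Gamma(H,H').\end{aligned}\tag{A.8}$$

*Step 3: the constant and linear terms.* Let $\chi$ be the characteristic function of $S$. Finite fourth moments give $\log\chi(y)=-|y|^2/2+c_3(iy)+c_4(iy)+o(|y|^4)$ near zero. Therefore
$$Ee^{it\cdot Z_n}=e^{-|t|^2/2}\Big\{1+\frac{c_3(it)}{\sqrt n}+\frac{c_4(it)+c_3(it)^2/2}n\Big\}+\frac{o_*(1)}n.\tag{A.9}$$
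Indeed, for $|t|\le n^{1/6}$ the quantity $x=n\log\chi(t/\sqrt n)+|t|^2/2$ satisfies $|x|\le C|t|^3/\sqrt n\le C$, and we use $e^x=1+x+x^2/2+O(|x|^3)$. For larger $|t|$, the left side and the main term are bounded, and $n<|t|^6$ supplies the polynomial bound.

For $|h|\le\delta\sqrt n$, independence and the orthogonality in (2.1) give
$$nE[e^{it\cdot Z_n}U_n(h)]=\chi(t/\sqrt n)^{n-1}\,E\Big[nu_{h/\sqrt n}\cdot n\Big(e^{it\cdot S/\sqrt n}-1-\frac{it\cdot S}{\sqrt n}\Big)\Big].$$
The integrand on the right is bounded by $M_1|S|^2|h|^2|t|^2$, which is integrable by the Cauchy–Schwarz inequality. By (2.2) it converges to $-K(h)(t\cdot S)^2/2$. Combining this with (A.3) and (A.9),
$$E[e^{it\cdot Z_n}\Delta_n(h)]=e^{-|t|^2/2}\Big\{\frac{q_1(h)}{\sqrt n}+\frac{c_3(it)q_1(h)+q_2(h)-\frac12E[K(h)(t\cdot S)^2]}n\Big\}+\frac{o_*(1)}n.\tag{A.10}$$
The main terms of (A.9) and (A.10) are the Fourier transforms in $z$ of
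$$\varphi(z)\Big\{1+\frac{\pi_1(z)}{\sqrt n}+\frac{\pi_2(z)}n\Big\}\quad\text{and}\quad\varphi(z)\Big\{\frac{q_1(h)}{\sqrt n}+\frac{\pi_1(z)q_1(h)+q_2(h)+\beta(h,z)}n\Big\}.$$

Completing the square in $z$ shows that $k(z,h)=\int e^{it\cdot z}\hat k(t,h)\,dt$, where
$$|\hat k(t,h)|=C\exp\Big\{-\frac{|t|^2+r|h|^2}{2(1+r)}\Big\}.$$
Multiply (A.9) and (A.10) by $\hat k(t,h)$ and integrate over $(t,h)$. The errors contribute $o(1/n)$. The terms of order $n^{-1/2}$ vanish because $\pi_1$ and $q_1$ are odd. This leaves
$$\begin{aligned}(1+r)^{d/2}Ee^{-r|Z_n|^2/2}&=1+n^{-1}E\pi_2(Y)+o(1/n),\\ (1+r)^{d/2}E[e^{-r|Z_n|^2/2}\langle\Delta_n\rangle]&=n^{-1}E[\pi_1(Y)q_1(H)+q_2(H)+\beta(H,Y)]+o(1/n).\end{aligned}\tag{A.11}$$
Inserting (A.8) and (A.11) into (A.6) and (A.7) gives (A.2). $\square$
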